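# Learning Ferromagnetic Models at Any Temperature: High Dimensional Consistency and Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of ferromagnetic Ising, Potts and higher order spin models on $p$ variables from $n$ samples, with no bound on the degree or on the strength of the interactions. We prove that sign constrained maximum likelihood, with a few pseudocounts, has Kullback–Leibler loss $O(\sqrt{\log(p)/n})$ per variable. The bound holds for every data distribution, relative to the best model in the class, and for Ising models it is attained in polynomial time. We also determine the minimax rate, which for Ising and Potts models is $\min\{1,\sqrt{\log(e+p^2/n)/n}\}$ for all $n\le p^2$. Ferromagnets with interactions of all orders have $2^p-1$ parameters, yet $\Theta(p^3)$ samples are necessary and sufficient for constant total loss. The upper bounds rest on a random cluster inequality that relates the strength of an interaction to the probability that it is violated.

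## 1 Introduction

Ising and Potts models are standard descriptions of dependent discrete data. In many applications, including image segmentation and the analysis of symptom networks, the interactions are expected to favor agreement (Lauritzen et al., 2021). Such models are called ferromagnetic. They can be written as

$$
P_\theta(x)=\frac1{Z(\theta)}\exp\Big(-\sum_{a=1}^m\theta_a\mathbf 1\{x\notin H_a\}\Big),\qquad \theta\in[0,\infty)^m. \tag{1}
$$

For the Ising model, $x\in\{\pm1\}^p$ and the sets $H_a$ are $\{x_i=x_j\}$ and $\{x_i=1\}$. Given samples $X_1,\dots,X_n$, let $h_a$ be the fraction that fall outside $H_a$. We consider the estimator

$$
\hat\theta\in\arg\min_{\theta\ge0}\ \sum_{a=1}^m\theta_a(h_a+\alpha)+\log Z(\theta). \tag{2}
$$

For $\alpha=0$ this is the maximum likelihood estimator (MLE). We will take $\alpha$ of order $\log(m)/n$, which adds $O(\log m)$ pseudocounts to each frequency.

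Known guarantees for learning Ising models from $O(\log p)$ samples restrict the interactions, usually through the *width*, the largest total interaction at one variable (Bresler, 2015; Klivans and Meka, 2017). For recovering the graph, exponential dependence on the width is unavoidable, even for ferromagnets (Santhanam and Wainwright, 2012). This does not rule out learning the distribution. For Gaussian models, sign constraints give vanishing Kullback–Leibler (KL) loss per variable as soon as $\log p=o(n)$ (Soloff et al., 2020; Pavez, 2022). For Ising models, Lauritzen et al. (2021) showed that the constrained MLE can exist in high dimensions, but did not bound its error. We ask at what rate a discrete ferromagnet can be learned when only the signs of its interactions are known.

Our results are the following.

- The estimator (2) exists whenever $\alpha>0$. Its average interaction per variable is $O(\log(e/\alpha))$, whatever the data (Theorem 1).
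- For any data distribution, its KL loss per variable exceeds that of the best ferromagnet by $O(\sqrt{\log(p)/n})$ (Theorem 2). The bound is stable under adversarial corruption, and is attained in polynomial time for Ising models (Corollary 1).
- When no violation probability is below $C\log(p)/n$, the unmodified MLE has the same rate in symmetrized KL loss (Theorem 3).
- We find the minimax rate, up to constants, for Ising and Potts models, for ferromagnets of any fixed order, and for ferromagnets of unrestricted order (Theorems 4 and 5).

The main tool is the inequality $\sum_a\theta_a\sqrt{P_\theta(x\notin H_a)}=O(p)$, which we prove for all graphs and all $\theta\ge0$. The square root is the scale of the sampling error of $h_a$, so the inequality bounds the total effect of these errors on the likelihood. No correlation decay or restricted eigenvalue condition is used.

Section 2 discusses earlier work and Section 3 defines the models. Sections 4, 5 and 6 treat existence, consistency and minimax rates. Section 7 concludes.

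**Table 1.** Guarantees for pairwise models, with constants omitted. Here $\rho_{\max}$ is the largest correlation between two variables.

| Reference | Model | Loss | Rate |
|---|---|---|---|
| Soloff et al. (2020) | Gaussian, M-matrix | KL per variable | $(1-\rho_{\max})^{-1}\sqrt{\log(p)/n}$ |
| Pavez (2022) | Gaussian, Laplacian | KL per variable | $\sqrt{\log(p)/n}$ |
| Dudík et al. (2007) | Ising | KL per variable | $p^{-1}\lVert\theta\rVert_1\sqrt{\log(p)/n}$ |
| Devroye et al. (2020) | Ising | total variation | $p/\sqrt n$ |
| Theorem 2 | ferromagnetic Ising, Potts | KL per variable | $\sqrt{\log(p)/n}$ |
| Theorem 5 (minimax, $n\le p^2$) | ferromagnetic Ising, Potts | KL per variable | $\min\{1,\sqrt{\log(e+p^2/n)/n}\}$ |

## 2 Related work

**Learning Ising models.** The algorithms of Bresler (2015), Vuffray et al. (2016) and Klivans and Meka (2017) recover the graph or the parameters, with sample bounds at least exponential in the width. Gaitonde and Mossel (2024) and Chandrasekaran and Klivans (2025) go beyond bounded width for models such as spin glasses. Bresler et al. (2019) use ferromagnetism to handle latent variables in bounded degree graphs. Jayakumar et al. (2026) learn from statistics whose order grows with the width, and suggest that lower orders may suffice for ferromagnets. For our loss, two moments suffice. Without restrictions on the interactions, Devroye et al. (2020) obtain the minimax rate in total variation, which is informative once $n$ exceeds $p^2$.

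**Regularized maximum entropy.** Dudík et al. (2007) bound the excess log loss of $\ell_1$ penalized likelihood by a weighted $\ell_1$ norm of the competing parameter, with weights given by the sampling errors of the features. Our bounds contain no norm of the competitor. The penalty in (2) is also much smaller than the usual $\sqrt{\log(m)/n}$.

**Sign constraints.** Slawski and Hein (2015) proved existence of the sign constrained Gaussian MLE, and Lauritzen et al. (2021) gave existence conditions for totally positive binary models. Soloff et al. (2020) proved consistency and minimax optimality for Gaussians with correlations bounded away from one. For Laplacian precision matrices, Pavez (2022) obtained a rate free of population parameters. That proof uses the identity $\sum_ew_er_e=p-1$ between edge weights and effective resistances, together with the fact that every resistance is estimated with small *relative* error. In (1) the violation probabilities can be exponentially small, and their relative error cannot be controlled. This is why we need an inequality with a square root. Our results also cover models that are not totally positive, such as the one proportional to $\exp(x_1x_2x_3)$.

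**Sparsification.** Graphs and linear codes have sparsifiers with $\tilde O(p/\epsilon^2)$ terms that preserve all energies within a factor $1\pm\epsilon$ (Benczúr and Karger, 1996; Khanna et al., 2024). Proposition 3 uses importance sampling of the same kind. It shows that $O(p/\epsilon)$ terms suffice to preserve the log loss per variable within $\epsilon$. The sharp rate requires this linear dependence on $1/\epsilon$.

## 3 Preliminaries

Logarithms are natural. Inequalities between vectors, square roots of vectors and sums of a vector and a scalar are taken entrywise.

Let $\Gamma$ be a finite group, let $H_1,\dots,H_m$ be proper subgroups, and put $D=\log|\Gamma|$. A *ferromagnet* is a distribution on $\Gamma$ of the form (1). We have two families in mind.

- **Potts models.** Here $\Gamma=\mathbb Z_q^p$, and the subgroups are $\{x_i=x_j\}$ and $\{x_i=0\}$. Thus $D=p\log q$ and $m\le p^2$. The case $q=2$ is the Ising model with nonnegative couplings and nonnegative fields.
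- **Spin models of order $k$.** Here $\Gamma=\{\pm1\}^p$, and $H_S=\{\prod_{i\in S}x_i=1\}$ for $1\le|S|\le k$. Then $P_\theta(x)\propto\exp(\frac12\sum_S\theta_S\prod_{i\in S}x_i)$, with $D=p\log2$ and $m\le\min\{p^k,2^p\}$.

The *violation probabilities* are $v_a(\theta)=P_\theta(x\notin H_a)$. The function $\log Z$ is convex with gradient $-v(\theta)$. The identity belongs to every $H_a$, so $1\le Z(\theta)\le|\Gamma|$. The entropy of $P_\theta$ equals $\langle\theta,v(\theta)\rangle+\log Z(\theta)$ and is at most $D$. Hence

$$
\sum_a\theta_av_a(\theta)\le D. \tag{3}
$$

For $u\in[0,\infty)^m$ define

$$
f_u(\theta)=\langle\theta,u\rangle+\log Z(\theta),\qquad F(u)=\inf_{\theta\ge0}f_u(\theta).
$$

The function $F$ is nondecreasing and takes values in $[0,D]$. As an infimum of affine functions, it is upper semicontinuous.

The samples are independent with an arbitrary law $\mu$ on $\Gamma$, and $v_a^\star=\mu(x\notin H_a)$. The *excess loss* of a distribution $Q$ is

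$$
\mathcal E(Q)=\mathrm{KL}(\mu\|Q)-\inf_{\theta\ge0}\mathrm{KL}(\mu\|P_\theta).
$$

It equals $\mathrm{KL}(\mu\|Q)$ when $\mu$ is a ferromagnet. In all cases,

$$
\mathcal E(P_\theta)=f_{v^\star}(\theta)-F(v^\star). \tag{4}
$$

## 4 Existence

The estimator (2) minimizes $f_u$ with $u=h+\alpha$.

**Theorem 1.** *The function $f_u$ attains its minimum over $\theta\ge0$ if and only if $u_a>0$ for all $a$. Every minimizer satisfies*

$$
\sum_a\hat\theta_a\sqrt{u_a}\le4D. \tag{5}
$$

*If $u\ge t$ for some $t\in(0,1]$, it also satisfies*

$$
\sum_a\hat\theta_a\le2eD\log(e/t). \tag{6}
$$

For Ising models without a field, the existence condition is due to Lauritzen et al. (2021). The bounds (5) and (6) are what we need for consistency. By (6), $\alpha\ge1/n$ forces the fitted model to have average width $O(\log n)$, even if the true interactions are arbitrarily strong.

### 4.1 Proof of Theorem 1

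We use the following strengthening of (3).

**Proposition 1.** *Each $v_a(\theta)$ is nonincreasing in every coordinate of $\theta$. For every $\theta\ge0$ and every integer $j\ge1$,*

$$
v_a(\theta)\le\big(2v_a(\theta/j)\big)^j\qquad\text{and}\qquad\sum_a\theta_a\,v_a(\theta)^{1/j}\le2jD. \tag{7}
$$

If all $u_a>0$, then $f_u(\theta)\ge\langle\theta,u\rangle$ is coercive, so a minimizer exists. If $u_a=0$, then $\partial_af_u=-v_a(\theta)<0$ everywhere, so there is none. A minimizer satisfies the optimality conditions

$$
v_a(\hat\theta)\le u_a,\qquad\text{with equality if }\hat\theta_a>0. \tag{8}
$$

Thus (7) gives $\sum_a\hat\theta_au_a^{1/j}\le2jD$. Taking $j=2$ proves (5). Taking $j=\lfloor\log(e/t)\rfloor$, for which $t^{-1/j}\le e$, proves (6).

It remains to prove Proposition 1. We do so in three parts.

**Part 1: representation.** We use the random cluster coupling of Fortuin and Kasteleyn (1972) and Edwards and Sokal (1988), written for subgroups. For $\omega\subset\{1,\dots,m\}$ let $H_\omega=\bigcap_{a\in\omega}H_a$, with $H_\emptyset=\Gamma$. Let $\pi_\theta$ be the law of a set that contains each $a$ independently with probability $1-e^{-\theta_a}$. For a subgroup $K$ define the probability measure

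$$
\phi_{\theta,K}(\omega)\propto\pi_\theta(\omega)\,|K\cap H_\omega|,
$$

and write $\phi_\theta=\phi_{\theta,\Gamma}$.

Give the pair $(x,\omega)$ the weight $\pi_\theta(\omega)\mathbf 1\{x\in H_\omega\}$. After normalization, $x$ has law $P_\theta$ and $\omega$ has law $\phi_\theta$. Given $\omega$, the point $x$ is uniform on $H_\omega$. Therefore

$$
v_a(\theta)=\mathbb E_{\phi_\theta}\Big[1-\frac1{[H_\omega:H_\omega\cap H_a]}\Big]. \tag{9}
$$

Consider the decreasing event $B_a=\{\omega:H_\omega\not\subset H_a\}$. The index in (9) is at least two on $B_a$ and equals one elsewhere. Hence

$$
\tfrac12\phi_\theta(B_a)\le v_a(\theta)\le\phi_\theta(B_a). \tag{10}
$$

**Part 2: comparison.** Under $\phi_{\theta,K}$, the conditional odds of $a\in\omega$ given the other coordinates are

$$
\frac{e^{\theta_a}-1}{[A:A\cap H_a]},\qquad A=K\cap H_{\omega\setminus\{a\}}. \tag{11}
$$

The denominator counts the left cosets of $H_a$ that meet $A$, so it is nondecreasing in $A$. The odds therefore do not decrease when $\theta_a$ grows, $\omega$ grows or $K$ shrinks.

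Following Holley (1974), run the Gibbs samplers of $\phi_\theta$ and $\phi_{\theta',K}$, where $\theta'\ge\theta$. Start both at $\emptyset$ and use the same coordinates and uniform variables for the updates. The first set always stays inside the second, and each chain converges to its stationary law. Consequently

$$
\phi_{\theta',K}\ \text{ stochastically dominates }\ \phi_\theta. \tag{12}
$$

Since the odds (11) are at most $e^{\theta_a}-1$, the same argument shows that $\pi_\theta$ dominates $\phi_\theta$. The integrand in (9) is nonincreasing in $\omega$, so (12) proves that $v_a$ is nonincreasing.

**Part 3: splitting.** Draw $(\omega_1,\dots,\omega_j)$ with probability proportional to

$$
|H_{\omega_1}\cap\dots\cap H_{\omega_j}|\ \prod_{i=1}^j\pi_{\theta/j}(\omega_i).
$$

The union of $j$ independent samples from $\pi_{\theta/j}$ has law $\pi_\theta$. Hence $\omega=\bigcup_i\omega_i$ has law $\phi_\theta$. Given the other sets, $\omega_i$ has law $\phi_{\theta/j,K}$ with $K=\bigcap_{l\ne i}H_{\omega_l}$. By (12) and (10), the conditional probability that $\omega_i\in B_a$ is at most $2v_a(\theta/j)$.

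If $\omega\in B_a$, then every $\omega_i$ is in $B_a$. Conditioning successively gives

$$
v_a(\theta)\le\phi_\theta(B_a)\le\big(2v_a(\theta/j)\big)^j.
$$

Finally, (3) applied to $\theta/j$ gives $\sum_a\theta_av_a(\theta)^{1/j}\le2\sum_a\theta_av_a(\theta/j)\le2jD$. ∎

**Remark 1.** Part 3 is a form of the sprinkling argument of percolation theory. The first inequality in (7) is related to the steepness inequalities for random cluster measures (Grimmett, 2006). We compare with the same model at a higher temperature, and this keeps the dependence on the number of Potts states logarithmic.

## 5 Consistency

Fix $\delta\in(0,1)$ and let

$$
s=\sqrt{\log(2m/\delta)/n}.
$$

Our main result allows for perturbed frequencies and for inexact optimization.

**Theorem 2.** *Let $\mu$ be any distribution on $\Gamma$. With probability at least $1-\delta$, the following holds for all $\eta\in[0,1]$ and $\tau\ge0$. If*

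$$
\max\{h_a,s^2\}\le u_a\le h_a+s^2+\eta\quad\text{for all }a, \tag{13}
$$

*and $\theta\ge0$ satisfies $f_u(\theta)\le F(u)+\tau$, then*

$$
\mathcal E(P_\theta)\le D\big(40s+6\eta\log(8/\eta)\big)+4\tau.
$$

*In particular, the estimator (2) with $\alpha=s^2$ satisfies*

$$
\mathrm{KL}(\mu\|P_{\hat\theta})\le\inf_{\theta\ge0}\mathrm{KL}(\mu\|P_\theta)+40\log|\Gamma|\sqrt{\frac{\log(2m/\delta)}n}.
$$

The term in $\eta$ is read as zero when $\eta=0$. The loss per variable is $O(\log q\,\sqrt{\log(p)/n})$ for Potts models and $O(\sqrt{k\log(p)/n})$ for spin models of order $k$. For fixed $q$ and $k$ it vanishes whenever $\log p=o(n)$, uniformly over graphs and temperatures.

The parameter $\eta$ accounts for corruption. In a Potts model, suppose that an adversary overwrites each variable in at most $\eta n/4$ samples, possibly different samples for different variables. The observed frequencies $h'$ are then within $\eta/2$ of $h$, and $u=h'+s^2+\eta/2$ satisfies (13).

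The parameter $\tau$ lets us solve (2) by sampling. Appendix A proves the following.

**Corollary 1.** *For Ising models, there is a randomized algorithm that runs in time $\mathrm{poly}(p,n,1/\delta)$, uses only the first and second empirical moments, and returns $\theta\ge0$ with $\mathcal E(P_\theta)\le44Ds$ with probability at least $1-3\delta$.*

The reverse divergence cannot be bounded uniformly, since a true interaction may be arbitrarily large. It can be bounded when every violation is likely to be observed, and then no pseudocounts are needed.

**Theorem 3.** *Let $\mu=P_{\theta^\star}$ and suppose that $\min_av_a^\star\ge4s^2$. With probability at least $1-\delta$, the MLE exists and*

$$
\mathrm{KL}(P_{\theta^\star}\|P_{\hat\theta})+\mathrm{KL}(P_{\hat\theta}\|P_{\theta^\star})\le24Ds.
$$

### 5.1 Proof of Theorem 2

The proof rests on the continuity of the optimal value $F$.

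**Proposition 2.** *Let $u,u'\in[0,\infty)^m$, $r\ge0$ and $\eta\in[0,1]$.*

1. *If $\sqrt{u'}\le\sqrt u+r$, then $F(u')\le F(u)+8Dr$.*
2. *$F(u+\eta)\le F(u)+6D\eta\log(8/\eta)$.*

The KL divergence between Bernoulli laws with means $y$ and $y'$ is at least $(\sqrt y-\sqrt{y'})^2$. Chernoff's bound and a union bound therefore show that

$$
\max_a\big|\sqrt{h_a}-\sqrt{v_a^\star}\big|\le s \tag{14}
$$

with probability at least $1-2me^{-ns^2}=1-\delta$. Assume (14) from now on.

Since $\sqrt{h+s^2}\le\sqrt{v^\star}+2s$, monotonicity of $F$ and Proposition 2 give

$$
F(u)\le F(h+s^2+\eta)\le F(v^\star)+16Ds+6D\eta\log(8/\eta). \tag{15}
$$

By (13) and (14), $v^\star\le h+2s\sqrt h+s^2\le u+3s\sqrt u$. Hence

$$
f_{v^\star}(\theta)\le F(u)+\tau+3s\sum_a\theta_a\sqrt{u_a}. \tag{16}
$$

To bound the last sum, let $u'=u-s\sqrt u$. Since $\sqrt u\ge s$, we have $u'\ge(\sqrt u-s)^2$, and so $\sqrt u\le\sqrt{u'}+s$. Proposition 2 gives

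$$
s\sum_a\theta_a\sqrt{u_a}=f_u(\theta)-f_{u'}(\theta)\le F(u)+\tau-F(u')\le8Ds+\tau. \tag{17}
$$

The theorem follows from (4) and (15)–(17).

We now prove Proposition 2. For the first claim we may assume $r>0$. Let $u(t)=(\sqrt u+t)^2$. For $t>0$, let $\theta(t)$ minimize $f_{u(t)}$. If $t'>t$, then $\sqrt{u(t)}\ge t$ gives

$$
u(t')-u(t)=2(t'-t)\sqrt{u(t)}+(t'-t)^2\le(t'-t)\Big(2+\frac{t'-t}t\Big)\sqrt{u(t)}.
$$

Evaluating $f_{u(t')}$ at $\theta(t)$ and applying (5), we obtain

$$
F(u(t'))-F(u(t))\le4D\,(t'-t)\Big(2+\frac{t'-t}t\Big).
$$

Fix $t_0\in(0,r)$, sum over a partition of $[t_0,r]$, and let the mesh tend to zero. This gives $F(u(r))\le F(u(t_0))+8Dr$. Now let $t_0\to0$, and use upper semicontinuity and $u'\le u(r)$.

For the second claim, (6) gives in the same way

$$
F(u+t')-F(u+t)\le2eD\,(t'-t)\log(e/t),\qquad0<t<t'\le1.
$$

The same limiting argument bounds $F(u+\eta)-F(u)$ by

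$$
2eD\int_0^\eta\log(e/t)\,dt=2eD\,\eta\log(e^2/\eta)\le6D\eta\log(8/\eta).\qquad∎
$$

### 5.2 Proof of Theorem 3

On the event (14), both $\sqrt{h_a}$ and $\sqrt{v^\star_a}$ are at least $s$. The MLE exists by Theorem 1, and

$$
|v_a^\star-h_a|\le s\big(\sqrt{v_a^\star}+\sqrt{h_a}\big)\le3s\min\big\{\sqrt{v_a^\star},\sqrt{h_a}\big\}.
$$

The symmetrized divergence equals $\langle\hat\theta-\theta^\star,v^\star-v(\hat\theta)\rangle$. We use the optimality conditions as Soloff et al. (2020) and Pavez (2022) do for the symmetrized Stein loss. By (8) with $u=h$, we have $\langle\hat\theta-\theta^\star,h-v(\hat\theta)\rangle\le0$. The divergence is therefore at most

$$
\langle\hat\theta-\theta^\star,v^\star-h\rangle\le3s\sum_a\hat\theta_a\sqrt{h_a}+3s\sum_a\theta_a^\star\sqrt{v_a^\star}\le24Ds,
$$

by (5) and (7). ∎

## 6 Minimax rates

The logarithm in Theorem 2 can be reduced when $n$ is close to $m^2/D^2$, if the estimator may be a mixture of ferromagnets.

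**Theorem 4.** *There are a universal constant $C$ and an estimator $\hat P$ such that, for every $\mu$,*

$$
\mathbb E\,\mathcal E(\hat P)\le CD\min\bigg\{1,\sqrt{\frac1n\log\Big(e+\frac{m^2}{nD^2}\Big)}\bigg\}.
$$

This bound is sharp for the models of Section 3. Define the minimax risk per variable by

$$
R(n,p)=\inf_{\hat P}\ \sup_{\theta\ge0}\ \frac1p\,\mathbb E\,\mathrm{KL}(P_\theta\|\hat P),
$$

where the samples have law $P_\theta$ and $\hat P$ may be any distribution computed from them.

**Theorem 5.**

*(a) For Ising and Potts models with $p\ge2$ and $1\le n\le p^2$, up to constants depending only on $q$,*

$$
R(n,p)\asymp\min\Big\{1,\sqrt{\log(e+p^2/n)/n}\Big\}.
$$

*(b) For spin models of order $k\ge2$ with $p\ge k$ and $1\le n\le p^{2k-2}$, up to constants depending only on $k$,*

$$
R(n,p)\asymp\min\Big\{1,\sqrt{\log(e+p^{2k-2}/n)/n}\Big\}.
$$

*(c) For spin models of order $p$, with $p$ sufficiently large and $1\le n\le2^{p/2}$, up to universal constants,*

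$$
R(n,p)\asymp\min\big\{1,\sqrt{p/n}\big\}.
$$

These rates also give the number of samples needed for a *total* KL loss of at most one. It is $\Theta(p^2\log p)$ for every fixed order $k\ge3$, although the model has $\Theta(p^k)$ parameters. For unrestricted order it is $\Theta(p^3)$.

The estimator (2) is itself minimax optimal over most of this range. Take $\delta=1/(2n)$ and $\alpha=s^2$. If $s>1$, then $\hat\theta=0$ and the loss is at most $D$. Otherwise, (4) and (6) bound the loss by $D(1+2e\log(en))$ on the event where (14) fails. The expected loss is thus $O(D\min\{1,\sqrt{\log(4mn)/n}\})$. For any fixed $c>0$, this matches (a) when $n\le p^{2-c}$ and (b) when $n\le p^{2k-2-c}$. It matches (c) throughout.

### 6.1 Proof of Theorem 4

We first show that sparse parameters on a grid are nearly optimal.

**Proposition 3.** *For every $\mu$ and every integer $d\ge1$, there is $z\in\mathbb Z_{\ge0}^m$ with*

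$$
\mathcal E(P_{z/d})\le36D/d\qquad\text{and}\qquad\sum_a\sqrt{z_a}\le69dD.
$$

Let $\Lambda=\log(e+m^2/(nD^2))$. If $n<\Lambda$, output the uniform distribution, whose excess loss is at most $D$. Otherwise set $d=\lceil\sqrt{n/\Lambda}\rceil$ and $\beta=\log(e+m/(dD))$. Since $m/(dD)\le\sqrt\Lambda\,e^{\Lambda/2}\le e^\Lambda$, we have $1\le\beta\le2\Lambda$.

Place on $\mathbb Z^m_{\ge0}$ the prior $w(z)=S^{-m}\exp(-\beta\sum_a\sqrt{z_a})$, where

$$
S=\sum_{i\ge0}e^{-\beta\sqrt i}\le1+e^{-\beta}+\int_1^\infty e^{-\beta\sqrt y}\,dy\le1+5e^{-\beta}.
$$

The vector of Proposition 3 satisfies $\log(1/w(z))\le69dD\beta+5dD\le74dD\beta$.

We use the progressive mixture of Barron (1987) and Yang and Barron (1999). Let $Q_t$ be the posterior predictive distribution after $t$ samples, for the family $P_{z/d}$ and the prior $w$. Set $\hat P=(n+1)^{-1}\sum_{t=0}^nQ_t$. Convexity and the chain rule give, for every $z$,

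$$
\mathbb E\,\mathrm{KL}(\mu\|\hat P)\le\frac{\mathrm{KL}\big(\mu^{\otimes(n+1)}\,\big\|\,\sum_{z'}w(z')P_{z'/d}^{\otimes(n+1)}\big)}{n+1}\le\mathrm{KL}(\mu\|P_{z/d})+\frac{\log(1/w(z))}{n+1}.
$$

Hence $\mathbb E\,\mathcal E(\hat P)\le36D/d+148dD\Lambda/n\le332D\sqrt{\Lambda/n}$.

We now prove Proposition 3. Let $\theta$ minimize $f_u$ for $u=v^\star+d^{-2}$. By Proposition 2,

$$
f_{v^\star}(\theta)\le F(u)\le F(v^\star)+8D/d. \tag{18}
$$

Set $z_a=0$ when $\theta_a=0$. The sums below run over the other indices. For these, Proposition 1 and (8) give $b_a:=v_a(\theta/2)\ge v_a(\theta)\ge d^{-2}$. The integer $\kappa_a=\lfloor b_a^{-1/2}\rfloor$ therefore satisfies $\frac12b_a^{-1/2}\le\kappa_a\le d$.

Let $z_a=\kappa_aN_a$, where the $N_a$ are independent Poisson variables with means $d\theta_a/\kappa_a$. Then $\mathbb Ez/d=\theta$ and $\mathbb Ee^{-z_a/d}=e^{-\tilde\theta_a}$, where

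$$
\tilde\theta_a=\theta_a\frac{1-e^{-\kappa_a/d}}{\kappa_a/d},\qquad\theta_a\ge\tilde\theta_a\ge\theta_a\Big(1-\frac{\kappa_a}{2d}\Big)\ge\frac{\theta_a}2.
$$

Independence gives $\mathbb EZ(z/d)=Z(\tilde\theta)$. We apply in turn Jensen's inequality, convexity of $\log Z$, monotonicity of $v_a$, and (7) at $\theta/2$:

$$
\begin{aligned}
\mathbb Ef_{v^\star}(z/d)-f_{v^\star}(\theta)&\le\log Z(\tilde\theta)-\log Z(\theta)\le\sum_a(\theta_a-\tilde\theta_a)v_a(\tilde\theta)\\
&\le\frac1{2d}\sum_a\theta_a\kappa_ab_a\le\frac1{2d}\sum_a\theta_a\sqrt{b_a}\le\frac{4D}d.
\end{aligned}
$$

Together with (18), this shows that $\mathbb E\,\mathcal E(P_{z/d})\le12D/d$. Next, $\sqrt{N_a}\le N_a$, so (7) at $\theta/2$ with $j=4$ gives

$$
\mathbb E\sum_a\sqrt{z_a}\le d\sum_a\theta_a\kappa_a^{-1/2}\le\sqrt2\,d\sum_a\theta_ab_a^{1/4}\le23dD.
$$

Both random quantities are nonnegative. By Markov's inequality, with probability at least $1/3$ neither exceeds three times the bound on its mean. ∎

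**Remark 2.** Suppose that $\mu$ is a ferromagnet and only some coordinates are observed. By data processing, the same mixture, formed from the marginals of the $P_{z/d}$, satisfies the bound of Theorem 4 for the observed law. This covers ferromagnetic restricted Boltzmann machines of unbounded degree, with $D$ counting both visible and hidden units.

### 6.2 Proof of Theorem 5

The upper bounds follow from Theorem 4 and the values of $m$ and $D$ in Section 3. For the lower bounds we keep only some of the subgroups: the pairs in (a), the sets of size exactly $k$ in (b), and all nonempty sets in (c). Let $m$ now denote their number, and put $q=2$ in (b) and (c).

In each case $H_a$ has index $q$ in $\Gamma$, and $[H_\omega:H_\omega\cap H_a]$ is either $1$ or $q$. Let $\psi(r)$ be the probability that $H_\omega\subset H_a$ when $\omega$ contains each index other than $a$ independently with probability $r$. By symmetry it does not depend on $a$.

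**Proposition 4.** *Let $0<\lambda\le1$ and $0<\rho\le\sigma\le(68q)^{-2}$. If $\psi(\rho\lambda)\le\sigma\lambda$ and $16n\lambda^2\le\log(1/\sigma)$, then*

$$
p\,R(n,p)\ge\frac{m\rho\lambda^2}{2048q^2}.
$$

For (a) and (b), let $M=p^{k-1}$, with $k=2$ in (a). Lemma 1 in Appendix B gives $\psi(r)\le r$ for $r\le c_0/M$. Set

$$
\Lambda=\log(e+M^2/n),\qquad\lambda=\tfrac16\min\{1,\sqrt{\Lambda/n}\},\qquad\rho=\sigma=\frac{c_1}{M\lambda},
$$

where $c_1=\min\{c_0,(68q)^{-2}/6\}$. Since $n\le M^2$, we have $\sigma\le6c_1\sqrt n/M\le(68q)^{-2}$. It follows that

$$
\log(1/\sigma)\ge1+\log(M/\sqrt n)\ge\Lambda/2\ge16n\lambda^2.
$$

Also $\rho\lambda\le c_0/M$, so $\psi(\rho\lambda)\le\sigma\lambda$. Proposition 4 applies. Since $m\ge(p/k)^k$, we have $m\rho\lambda^2\ge c_1k^{-k}p\lambda$, as required.

For (c), set $\lambda=\frac1{10}\min\{1,\sqrt{p/n}\}$, $\sigma=2^{-p/4}$ and $\rho=p/(10m\lambda)$. Then $\lambda\ge2^{-p/4}/10$ and $16n\lambda^2\le0.16p\le\log(1/\sigma)$. For large $p$ we have $\rho\le\sigma\le136^{-2}$, and Lemma 1 gives $\psi(\rho\lambda)\le e^{p/10}/m\le\sigma\lambda$. Proposition 4 applies with $m\rho\lambda^2=p\lambda/10$.

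We now prove Proposition 4. Take the prior $\theta_a=\lambda G_a$, where the $G_a$ are independent Bernoulli variables with mean $\rho$. Let $I_t$ be the mutual information between $\theta$ and $t$ samples. The Bayes risk in KL loss after $t$ samples is $I_{t+1}-I_t$, and it is nonincreasing in $t$ (see Haussler and Opper, 1997). Thus, for $N>n$,

$$
p\,R(n,p)\ge I_{n+1}-I_n\ge(I_N-I_n)/N. \tag{19}
$$

Let $g_a=P_\theta(H_a)-1/q$. By (9), $g_a=(1-1/q)\,\phi_\theta(H_\omega\subset H_a)\ge0$. Recall that $\pi_\theta$ dominates $\phi_\theta$. Averaged over the prior, $\pi_\theta$ includes each index independently with probability at most $\rho\lambda$. Hence

$$
\mathbb E[g_a\mid G_a=0]\le\sigma\lambda,\qquad\mathbb E[g_a\mid G_a=1]\le\lambda+\sigma\lambda\le2\lambda. \tag{20}
$$

When $G_a=1$, monotonicity lets us set the other parameters to zero, which gives

$$
g_a\ge\frac{e^\lambda}{e^\lambda+q-1}-\frac1q\ge\frac\lambda{4q}. \tag{21}
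$$

*Upper bound on $I_n$.* The symmetrized divergence between $P_\theta$ and the uniform law $P_0$ is $\sum_a\theta_ag_a$. By (20),

$$
I_n\le n\,\mathbb E\,\mathrm{KL}(P_\theta\|P_0)\le2nm\rho\lambda^2\le\tfrac18m\rho\log(1/\sigma).
$$

*Lower bound on $I_N$.* Take $N=\lceil128q^2\lambda^{-2}\log(1/\sigma)\rceil$. Let $T_a$ indicate that at least a fraction $1/q+\lambda/(8q)$ of the $N$ samples lie in $H_a$. By (21) and Hoeffding's inequality, $\mathbb P(T_a=1\mid G_a=1)\ge1/2$.

Given $G_a=0$, (20) shows that $g_a>\lambda/(16q)$ with probability at most $16q\sigma$. Outside that event, Hoeffding's inequality bounds the probability of $T_a=1$ by $\sigma$. So $\mathbb P(T_a=1)\le\rho+16q\sigma+\sigma\le17q\sigma$.

The divergence between Bernoulli laws with means $y$ and $y'$ is at least $y\log(1/y')-\log2$. Keeping only the term $G_a=1$ of the mutual information, we obtain

$$
I(G_a;T_a)\ge\rho\Big(\frac12\log\frac1{17q\sigma}-\log2\Big)\ge\frac\rho4\log\frac1\sigma.
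$$

Since the $G_a$ are independent, $I_N\ge\sum_aI(G_a;T_a)\ge\frac14m\rho\log(1/\sigma)$. In particular $N>n$. Substituting both bounds and $N\le256q^2\lambda^{-2}\log(1/\sigma)$ into (19) completes the proof. ∎

## 7 Conclusion

The signs of the interactions are enough to learn a ferromagnetic Ising or Potts model from $O(\log p)$ samples in KL loss per variable. We identified the minimax rate, extended it to interactions of any order, and showed that maximum likelihood with pseudocounts attains it over most of the range.

Three questions remain. Fields of mixed sign destroy the subgroup structure used in Proposition 1, and we do not know whether the rate is then the same. Our polynomial time guarantee covers only Ising models, because it relies on efficient sampling. Finally, our upper and lower bounds do not match in their dependence on the number of Potts states.

## Appendix A: Proof of Corollary 1

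We use two known results.

- A ferromagnetic Ising model without a field, on any graph, can be sampled within total variation distance $\xi$ in time polynomial in the input size and $1/\xi$ (Jerrum and Sinclair, 1993; Randall and Wilson, 1999).
- Consider a convex function on a compact convex set of diameter $\Delta$, with unbiased gradient estimates of norm at most $G$. After $T$ steps of projected stochastic gradient descent with step size $\Delta/(G\sqrt T)$, the average iterate has expected suboptimality at most $\Delta G/\sqrt T$ (Nemirovski et al., 2009).

Nonnegative fields reduce to the case without a field. Add a spin $x_0$, turn each field into a coupling with $x_0$, and return $(x_0x_1,\dots,x_0x_p)$.

If $s>1$, output $\theta=0$. Otherwise let $u=h+s^2$. By (6), $f_u$ has a minimizer in $[0,B]^m$, where $B=2eD\log(e/s^2)$. For $X\sim P_\theta$, the vector with entries $u_a-\mathbf 1\{X\notin H_a\}$ is an unbiased estimate of $\nabla f_u(\theta)$, and its norm is at most $2\sqrt m$.

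Run $T=\lceil(2mB/(\delta Ds))^2\rceil$ steps. With exact samples, Markov's inequality shows that the average iterate satisfies $f_u(\theta)\le F(u)+Ds$ with probability at least $1-\delta$. With $\xi=\delta/T$, the run that uses approximate samples can be coupled to agree with the exact run with probability at least $1-\delta$. Theorem 2 with $\tau=Ds$ and $\eta=0$ gives the bound. Both $T$ and $1/\xi$ are polynomial in $p$, $n$ and $1/\delta$. ∎

## Appendix B: An auxiliary lemma

**Lemma 1.** *In cases (a) and (b) of Section 6.2, there is $c_0>0$ depending only on $k$ such that $\psi(r)\le r$ whenever $r\le c_0p^{1-k}$. In case (c), $\psi(r)\le e^{rm}/m$.*

*Proof.* In case (a), $H_\omega\subset\{x_i=x_j\}$ means that $\omega$ contains a path from $i$ to $j$. The edge $ij$ is excluded, so $\psi(r)\le\sum_{\ell\ge2}p^{\ell-1}r^\ell\le r$ when $pr\le1/2$.

In cases (b) and (c), identify sets with vectors in $\mathbb F_2^p$. Then $H_\omega\subset H_S$ if and only if $S$ lies in the span of $\omega$.

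In case (b), this requires $S$ to be the sum of $\ell$ linearly independent members $S_1,\dots,S_\ell$ of $\omega$, where $2\le\ell\le p$. List the elements of $S,S_1,\dots,S_\ell$ as a word of length $k(\ell+1)$. Every letter occurs an even number of times, so the positions can be paired with equal letters in each pair. There are at most $(2k\ell)^{k(\ell+1)/2}$ pairings. The $k$ distinct letters of $S$ determine $k$ of the pairs, and each of the other $k(\ell-1)/2$ pairs has at most $p$ possible letters. Hence

$$
\psi(r)\le\sum_{\ell=2}^p\frac{r^\ell}{\ell!}(2k\ell)^{k(\ell+1)/2}p^{k(\ell-1)/2}.
$$

If $r\le c_0p^{1-k}$, then $p\ge\ell$ and $k\ge2$ give

$$
r^{\ell-1}p^{k(\ell-1)/2}\le c_0^{\ell-1}\ell^{-(k/2-1)(\ell-1)}.
$$

Using $\ell!\ge(\ell/e)^\ell$, we obtain

$$
\psi(r)\le r\sum_{\ell\ge2}c_0^{\ell-1}e^\ell(2k)^{k(\ell+1)/2}\ell^{k-1},
$$

which is at most $r$ when $c_0$ is small enough in terms of $k$.

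In case (c), allow $\omega$ to contain $S$ as well, which can only increase the probability. By symmetry under invertible linear maps, all $m$ nonzero vectors are then equally likely to lie in the span. The expected size of the span is at most $\mathbb E2^{|\omega|}=(1+r)^m\le e^{rm}$. ∎
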